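# Subdifferential representation of convex functions from ε-dense data: error rates and superreflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract** Under an interiority assumption, Rockafellar's integration formula needs only a dense set of points or of slopes. We study its worst error when the points and the subgradients lie in the unit balls and the points are only $\varepsilon$-dense. This error has order $\varepsilon^{2/3}$ in infinite-dimensional Hilbert spaces, and no infinite-dimensional Banach space does better. In infinite-dimensional $L_p$ spaces, $1\le p\le2$, the order is $\varepsilon^{p/(p+1)}$. The general exponent $1/2$ can be improved exactly in superreflexive spaces. Dual statements hold for $\varepsilon$-dense slopes, and their lower bounds persist for data made of strongly exposed points.

## 1 Introduction

Consider a proper lower semicontinuous convex function $g$ on a real Banach space $X$, an operator $T:X\rightrightarrows X^*$ with $\operatorname{Gr}T\subset\operatorname{Gr}\partial g$, and a point $x_0\in\operatorname{dom}T$. Set
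$$h(x)=\sup\Big\{\sum_{i=0}^{n-1}\langle x_i^*,x_{i+1}-x_i\rangle+\langle x_n^*,x-x_n\rangle\Big\},\tag{1}$$
with $n\ge0$ and $(x_i,x_i^*)\in\operatorname{Gr}T$ for $0\le i\le n$. For $T=\partial g$ one has $h=g-g(x_0)$, by Rockafellar [14]. Benoist and Daniilidis [3, Theorem 10] proved that this equality survives on $\operatorname{dom}g$ if $\operatorname{dom}T$ is dense in $\operatorname{int}(\operatorname{dom}g)\ne\emptyset$. It survives on $X$ if $\operatorname{Im}T$ is dense in $\operatorname{int}(\operatorname{dom}g^*)\neq\emptyset$. They deduced that strongly exposed points suffice for epi-pointed functions on spaces with the Radon–Nikodym property. Their application to nonconvex functions was extended in [5, 6].

This paper measures how far the two density assumptions can be relaxed. Suppose that $\operatorname{Gr}T$ lies in the product of the unit balls and that $\operatorname{dom}T$ is $\varepsilon$-dense in the unit ball. We prove that the error of (1) on $\operatorname{dom}T$ is $O(\varepsilon^{p/(p+1)})$ if $X$ has an equivalent $p$-uniformly smooth norm. Our main work is on lower bounds. In every infinite-dimensional space the error can reach $c\,\varepsilon^{p/(p+1)}$, where $p$ is the supremum of the Rademacher types of $X$. In every space that is not superreflexive it can reach $\sqrt\varepsilon$, up to a logarithmic factor. For $\varepsilon$-dense slopes the same holds with the hypotheses placed on $X^*$.

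The closest earlier result is due to Ford [9, Theorem 1.5] and is stated for optimal transport in $\mathbb R^d$. For the quadratic cost it bounds the non-uniqueness of potentials by $O(\sqrt\varepsilon)$, on a large class of domains. Ford shows that the exponent cannot exceed $1$ and asks whether his exponent is optimal. For the Euclidean ball, we find that the best exponent with a constant independent of $d$ is $2/3$. Our examples have dimension tending to infinity as $\varepsilon\to0$, so we claim no optimality in a fixed dimension. A square-root estimate for a different problem, in which the slope is perturbed at every point, appears in [7].

## 2 Preliminaries

We write $B_X$ for the closed unit ball. A subset $A$ of $B$ is *$\varepsilon$-dense* in $B$ if each point of $B$ is at distance at most $\varepsilon$ from some point of $A$. The letter $q$ always denotes the exponent conjugate to $p$. A space $F$ *2-embeds* in $Z$ if there is a linear map $j:F\to Z$ with $\|v\|/2\le\|jv\|\le\|v\|$.

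As in [3], a proper lower semicontinuous function $f$ is *epi-pointed* if $\operatorname{int}(\operatorname{dom}f^*)\ne\emptyset$. We write $x^*\in\operatorname{Exp}(g,x)$ if $(x^*,-1)$ strongly exposes $\operatorname{epi}g$ at $(x,g(x))$.

### 2.1 The error of the integration formula

**Definition 1** A pair $(g,T)$ is *normalized* if $g$ is proper, lower semicontinuous and convex, and
$$\emptyset\neq\operatorname{Gr}T\subset\operatorname{Gr}\partial g\cap(B_X\times B_{X^*}).$$
Its *error* is the supremum of $g(x)-g(x_0)-h(x)$ over $x_0,x\in\operatorname{dom}T$, with $h$ given by (1). We denote by $\omega_X(\varepsilon)$ the supremum of the errors of the normalized pairs for which $\operatorname{dom}T$ is $\varepsilon$-dense in $B_X$. We define $\omega_X^*(\varepsilon)$ likewise, requiring instead that $\operatorname{Im}T$ be $\varepsilon$-dense in $B_{X^*}$.

Both moduli are nondecreasing. For $a=(x,x^*)$ and $b=(y,y^*)$ in $\operatorname{Gr}\partial g$ put
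$$D(a,b)=g(y)-g(x)-\langle x^*,y-x\rangle,\qquad \Delta(a,b)=\langle y^*-x^*,y-x\rangle .$$
Then $0\le D(a,b)\le D(a,b)+D(b,a)=\Delta(a,b)$, and $D(a,b)=0$ if $x=y$. If $a,b\in\operatorname{Gr}T$ have first coordinates $x_0$ and $x$, telescoping gives
$$g(x)-g(x_0)-h(x)=\inf\sum_iD(a_i,a_{i+1}),\tag{2}$$
where the infimum runs over the finite chains in $\operatorname{Gr}T$ from $a$ to $b$.

The pair $(g^*,T^{-1})$ is normalized on $X^*$. Since $D(a,b)=g(y)+g^*(x^*)-\langle x^*,y\rangle$, passing to this pair exchanges the arguments of $D$. The two pairs therefore have the same error, and
$$\omega_X^*\le\omega_{X^*}.\tag{3}$$

### 2.2 Geometric and combinatorial tools

For $1<p\le2$, call $X$ *$p$-smoothable* if it has an equivalent norm with modulus of smoothness $O(t^p)$. By convention, every space is $1$-smoothable. Let $p_X\in[1,2]$ be the supremum of the Rademacher types of $X$. The following facts are classical.

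**Proposition 2**

(a) ([10, 12]) *$X$ is superreflexive if and only if $X^*$ is, and if and only if $X$ is $p$-smoothable for some $p>1$.*

(b) ([15]) *If $X$ is $p$-smoothable with $p>1$, there are $\kappa>0$ and maps $\Phi:B_{X^*}\to[0,1]$ and $J:B_{X^*}\to B_X$ such that*
$$\Phi(y^*)-\Phi(x^*)\ge\langle y^*-x^*,Jx^*\rangle+\kappa\|y^*-x^*\|^q.\tag{4}$$

(c) ([11, 13]) *Let $X$ be infinite-dimensional. If $p=p_X>1$, every $\ell_q^N$ 2-embeds in $X^*$. If $p=p_{X^*}>1$, every $\ell_q^N$ 2-embeds in $X$. If $p_X=1$ or $p_{X^*}=1$, every $\ell_1^N$ 2-embeds in both spaces.*

(d) ([10]) *If $Z$ is not superreflexive, then for each $N$ there are $v_1,\dots,v_N\in B_Z$ and $f_1,\dots,f_N\in B_{Z^*}$ such that $f_j(v_i)=1/2$ for $j\le i$ and $f_j(v_i)=0$ for $j>i$.*

In (b), $\Phi$ is a small multiple of the $q$-th power of an equivalent dual norm, and $J$ is a selection of its subdifferential. In a Hilbert space one can take $\Phi=\frac12\|\cdot\|^2$, $J=\mathrm{Id}$ and $\kappa=1/2$.

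A vertex $\alpha$ of a directed graph *dominates* a set of vertices if there is an arc $\alpha\to\alpha'$ to each member $\alpha'$ of the set.

**Proposition 3** ([1, Theorem 4.4]) *For all $k$ and $l$ there is a nonempty finite directed graph with no closed directed walk of length between $1$ and $k$, in which every set of at most $l$ vertices is dominated by some vertex.*

### 2.3 Reduction to finite dimensions

**Definition 4** Let $E$ be a finite-dimensional normed space. An *$(\varepsilon,\gamma)$-scheme* on $E$ consists of an $\varepsilon$-dense subset $A$ of $B_E$, $1$-Lipschitz affine functions $(\ell_y)_{y\in A}$ and a function $\lambda:A\to\mathbb R$ with two properties. First,
$$\ell_y(y')+|\lambda(y)-\lambda(y')|\le\ell_{y'}(y')\qquad(y,y'\in A).\tag{5}$$
Second, two values of $\lambda$ on $A\cap\frac13B_E$ differ by at least $\gamma$.

**Lemma 5** *Suppose that $E$ carries an $(\varepsilon,\gamma)$-scheme with $\varepsilon\le1/6$.*

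(i) *If $E^*$ 2-embeds in $X^*$, then $\omega_X(12\varepsilon)\ge\gamma/2$.*

(ii) *If $E^*$ 2-embeds in $X$, then $\omega^*_X(12\varepsilon)\ge\gamma/2$. This is witnessed by a pair $(\overline{\operatorname{co}}f,T)$ such that $\operatorname{dom}f$ is a finite subset of $B_X$, $\operatorname{Gr}T\subset\operatorname{Gr}\partial f$, and $T(x)\subset\operatorname{Exp}(\overline{\operatorname{co}}f,x)$ for all $x\in\operatorname{dom}T$.*

**Proof** Replace $A$ by a finite $2\varepsilon$-dense subset containing the two distinguished points. Take a positive definite quadratic form on $E$ whose derivative has norm at most $1$ on $B_E$. Replace $\ell_y$ by its average with the tangent of this form at $y$, and replace $\lambda$ by $\lambda/2$. Now (5) is strict for $y\ne y'$. Let $v_y$ be the slope of $\ell_y$ and put $G=\max_{y\in A}\ell_y$.

Let $j$ be the embedding. Put $Y=X$ in case (i) and $Y=X^*$ in case (ii). Define $Q:Y\to E$ by $\langle v,Qw\rangle=\langle jv,w\rangle$ for $v\in E^*$. Then $\|Q\|\le1$, and separation gives $B_E\subset Q(3B_Y)$. Set $U(w)=\{jv_{Qw}\}$ for $w\in B_Y\cap Q^{-1}(A)$, and $U(w)=\emptyset$ otherwise. The pair $(G\circ Q,U)$ is normalized.

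For each $w\in B_Y$, adding a vector of norm at most $6\varepsilon$ to $(1-6\varepsilon)w$ brings it into $Q^{-1}(A)$. Hence $\operatorname{dom}U$ is $12\varepsilon$-dense in $B_Y$. The two distinguished points have preimages in $B_Y$. By (2) and (5), the error is at least $\gamma/2$. This proves (i).

In case (ii), the points $jv_y\in B_X$ are distinct, because (5) is strict. Put $f(jv_y)=-\ell_y(0)$, and $f=+\infty$ elsewhere. Then $f^*=G\circ Q$, so $(\overline{\operatorname{co}}f,U^{-1})$ is a normalized pair with the same error. If $Qw=y\in A$, then $jv_y$ is the unique minimizer of $f-w$. Thus $w\in\partial f(jv_y)$. Since $\operatorname{dom}f$ is finite, we also have $w\in\operatorname{Exp}(\overline{\operatorname{co}}f,jv_y)$. □

**Lemma 6** *Let $E\ne\{0\}$ be finite-dimensional and let $0<4\varepsilon\le\delta\le1/4$. Let $H_0,H_1$ be convex and $1$-Lipschitz on $E$. Suppose that for each $z\in B_E$ and $c\in\{0,1\}$ there is $y$ with*
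$$\|y-z\|\le\varepsilon\quad\text{and}\quad H_c(y)\ge H_{1-c}(y)+\delta^2 .$$
*Then $E$ carries a $(2\varepsilon,\delta/256)$-scheme.*

**Proof** Fix $t\in E^*$ of norm one. For each $z\in(1-\varepsilon)B_E$ put $n=\lfloor t(z)/\delta\rfloor$, and choose $y$ as above with $c\equiv n\pmod2$. These points form a $2\varepsilon$-dense subset $A$ of $B_E$. The point $y$ determines the parity of $n$, and it determines $n$ to within one. So we may write $n=n(y)$.

Let $\ell_y$ be the sum of supporting affine functions of $t^2/2$ and $H_c$ at $y$. Take $y'\in A$, with parity $c'$, and put $k=|n(y)-n(y')|$. Then
$$\ell_{y'}(y')-\ell_y(y')\ge\tfrac12\,t(y'-y)^2+H_{c'}(y')-H_c(y').$$
The right side is nonnegative. It is at least $\delta^2$ if $k=1$, and at least $\frac12(k-\frac32)^2\delta^2$ if $k\ge2$. In all cases it is at least $k\delta^2/16$. Thus (5) holds for the functions $\ell_y/2$ and $\lambda=\delta^2n/32$.

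Finally take $z=0$, and a point $z$ with $t(z)=\|z\|=1/4$. The corresponding points of $A$ lie in $\frac13B_E$, and their values of $n$ differ by at least $1/(8\delta)$. □

## 3 Error rates for the integration formula

**Theorem 7** *There are absolute constants $c,\varepsilon_0>0$ such that the following hold for every Banach space $X$ and every $0<\varepsilon<\varepsilon_0$.*

(A1) *If $X$ is $p$-smoothable, $1\le p\le2$, then $\omega_X(\varepsilon)\le C\varepsilon^{p/(p+1)}$, where $C$ depends only on $X$ and $p$. The constant $C$ is absolute if $p=1$, or if $X$ is a Hilbert space and $p=2$.*

(A2) *If $X$ is infinite-dimensional and $p=p_X$, then*
$$\omega_X(\varepsilon)\ge c\,\varepsilon^{p/(p+1)}\ge c\,\varepsilon^{2/3}.$$

(A3) *If $X$ is not superreflexive, then $\omega_X(\varepsilon)\ge c\sqrt\varepsilon\,(\log(1/\varepsilon))^{-3/2}$.*

*The same assertions hold for $\omega_X^*$, with $X^*$ in place of $X$ in the hypotheses.*

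**Corollary 8** (i) *A Banach space $X$ is superreflexive if and only if $\omega_X(\varepsilon)=O(\varepsilon^\theta)$ for some $\theta>1/2$. The same is true with $\omega_X^*$.*

(ii) *Let $X$ be an infinite-dimensional $L_r$ space. As $\varepsilon\to0$, the exact order of $\omega_X(\varepsilon)$ is $\varepsilon^{r/(r+1)}$ for $1\le r\le2$, $\varepsilon^{2/3}$ for $2\le r<\infty$, and $\varepsilon^{1/2}$ for $r=\infty$.*

**Proof** Assertion (i) follows from (A1), (A3) and Proposition 2(a). For (ii), the space is $p_X$-smoothable, with $p_X=\min\{r,2\}$ if $r<\infty$ and $p_X=1$ if $r=\infty$. □

The next four subsections prove Theorem 7.

### 3.1 The upper estimate

By (3), it is enough to treat $\omega_X$. The case $p=1$ is essentially the chain estimate of [9]. For $p>1$ we bend the chain, so that the increase of $\Phi$ pays for large jumps of the subgradient.

**Proof of (A1)** Let $(g,T)$ be normalized, with $\operatorname{dom}T$ $\varepsilon$-dense in $B_X$. Take $J$ from (4), or $J=0$ if $p=1$. Suppose that $4\varepsilon\le r\le1$ and that $a_0=(x_0,x_0^*)\in\operatorname{Gr}T$ satisfies $\|x_0\|\le r$. Put $n=\lfloor(r/(4\varepsilon))^{p/(p+1)}\rfloor$, so that $n\ge1$ and $n\varepsilon\le r/4$.

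For $0\le i<n$, choose $a_{i+1}=(x_{i+1},x_{i+1}^*)\in\operatorname{Gr}T$ with $x_{i+1}$ within $\varepsilon$ of
$$y_{i+1}=x_i-\frac{x_0}n+\frac r{4n}Jx_i^* .$$
By induction, $y_i$ and $x_i$ are within $ir/(2n)$ of $(1-i/n)x_0$. Hence $y_i\in B_X$, so the choices are possible, and $\|x_n\|\le r/2$.

Write $u_i=x_{i+1}^*-x_i^*$. Then
$$\Delta(a_i,a_{i+1})\le-\frac1n\langle u_i,x_0\rangle+\frac r{4n}\langle u_i,Jx_i^*\rangle+\varepsilon\|u_i\| .$$
If $p=1$, the sum over $i$ is at most $2r/n+2n\varepsilon$. If $p>1$, we use (4) and the inequality $\varepsilon t-Kt^q\le\varepsilon^pK^{1-p}$, valid for $t\ge0$ and $K>0$. This gives
$$\sum_i\Delta(a_i,a_{i+1})\le\frac{3r}n+\sum_i\Big(\varepsilon\|u_i\|-\frac{\kappa r}{4n}\|u_i\|^q\Big)\le\frac{3r}n+n\varepsilon^p\Big(\frac{4n}{\kappa r}\Big)^{p-1}.$$
In both cases the sum is at most $C_1r^{1/(p+1)}\varepsilon^{p/(p+1)}$.

Apply this successively with $r=1,\frac12,\frac14,\dots$, as long as $r\ge4\varepsilon$. Every element of $\operatorname{Gr}T$ is thereby joined to one whose first coordinate has norm below $4\varepsilon$, and the sum of $\Delta$ along the chain is at most $C_2\varepsilon^{p/(p+1)}$. Between two such endpoints, $\Delta\le16\varepsilon$. Since $\Delta$ is symmetric and $D\le\Delta$, formula (2) concludes the proof. □

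### 3.2 Spaces of nontrivial type

By Proposition 2(c) and Lemma 5, the following result implies (A2) and its dual form when $p>1$.

**Proposition 9** *Let $1<p\le2$, $0<\varepsilon\le10^{-4}$ and $\delta=(\varepsilon/2)^{p/(p+1)}$. Then some finite-dimensional $\ell_p$ space carries a $(3\varepsilon,\delta/32)$-scheme.*

We shall build convex functions, each with a level in $[0,1]$. When two levels compete at a point, a move of length $\varepsilon$ along an almost unused coordinate makes an intermediate level win. Proposition 3 provides such coordinates in finite dimensions.

Put $\xi=(p-1)\varepsilon^2/32$ and $\beta=1-\xi$. Choose an integer $L$ with $\beta^L/(1-\beta)\le\xi$. Let $\Lambda=\{0,1/N,\dots,1\}$, where $N\ge1/\xi$ is a multiple of $4$. Take a graph from Proposition 3 with $k=2L$ and $l\ge\xi^{-4}+2$. Define
$$R(\sigma)=\delta\min\{|\sigma|,\delta\},\qquad\Psi(\sigma)=\tfrac12\sigma^2+R(\sigma).$$
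The function $R$ is even and subadditive. The function $\Psi$ is $2$-Lipschitz on $[-1,1]$, and $\Psi(\sigma)\ge\delta|\sigma|$.

A *state* $s$ consists of a vertex $\alpha_s$ and three numbers $\tau_s^-\le\tau_s\le\tau_s^+$ in $\Lambda$. Its *level* is $\tau_s$. It is *trivial* if the three numbers coincide. Let $S$ be the finite set of all states. For each $s$, fix weights $\theta_s^\pm\ge0$ of sum $1$ with $\sum_\pm\theta_s^\pm\tau_s^\pm=\tau_s$, and put
$$m_s=\sum_\pm\theta_s^\pm|\tau_s^\pm-\tau_s|,\qquad\rho_s=\sum_\pm\theta_s^\pm R(\tau_s^\pm-\tau_s).$$
Then $m_s\le1$ and
$$2\rho_s\le2\delta\min\{m_s,\delta\}\le2\delta^{1+1/p}m_s^{1/q}=\varepsilon m_s^{1/q}.\tag{6}$$

Let $S_s^\pm$ be the set of states $r$ with $\alpha_s\to\alpha_r$ and $\tau_r=\tau_s^\pm$. A *step* from $s$ is a passage to an element of $S_s^-\cup S_s^+$. Write $s\rightsquigarrow r$ if $r$ can be reached from $s$ in fewer than $L$ steps, possibly none.

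For $u\in\ell_p(S)$, let $(V_s(u))_{s\in S}$ be the solution of
$$V_s(u)=m_s^{1/q}u_s-\rho_s+\beta\sum_\pm\theta_s^\pm\max\big(\{0\}\cup\{V_r(u):r\in S_s^\pm\}\big).\tag{7}$$
The right side is a $\beta$-contraction for the supremum norm. So the solution exists, is unique, and is the limit of the iterates $V^n$ starting from $V^0=0$. Each $V_s$ is therefore convex and nondecreasing in every coordinate, and $V_s(0)\le0$. If $s$ is trivial, then $V_s\ge0$. We denote the unit vectors by $e_s$.

**Lemma 10** *Each $V_s$ is $2$-Lipschitz on $\ell_p(S)$. If $r\not\rightsquigarrow s$, then $V_r(u+\varepsilon e_s)\le V_r(u)+\xi$ for all $u$.*

**Proof** Let $\Pi_0(s)=\{0\}$, and let $\Pi_{n+1}(s)$ consist of the vectors
$$\pi=e_s+\beta\sum_\pm\theta_s^\pm\pi^\pm,\qquad\pi^\pm\in\{0\}\cup\bigcup_{r\in S_s^\pm}\Pi_n(r).\tag{8}$$
Then $V_s^n$ is a maximum of affine functions with slopes $(m_r^{1/q}\pi_r)_{r\in S}$, where $\pi\in\Pi_n(s)$.

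Suppose that $n\le L$ and $\pi\in\Pi_n(s)$. Then $\pi_r\neq0$ implies $s\rightsquigarrow r$. In the decomposition (8) of $\pi$ we have $\pi^\pm_s=0$, since the graph has no short closed walk. By induction, all coordinates of $\pi$ lie in $[0,1]$.

Put $[\pi,\nu]=\sum_rm_r\pi_r\nu_r$. For $\tau\in\Lambda$, let $P_n(\tau)$ be the union of $\{0\}$ and the sets $\Pi_n(s)$ with $\tau_s=\tau$. We claim that, for $n,n'\le L$,
$$[\pi,\nu]\le1-|\tau-\tau'|\qquad\text{whenever }\pi\in P_n(\tau),\ \nu\in P_{n'}(\tau').\tag{9}$$
We use induction on $n+n'$. The claim is clear if one of the vectors is zero. So let $\pi\in\Pi_n(s)$ and $\nu\in\Pi_{n'}(s')$, with $n,n'\ge1$.

If $\nu_s=0$, then (8) and the convexity of the absolute value give
$$[\pi,\nu]\le\sum_\pm\theta_s^\pm[\pi^\pm,\nu]\le1-\sum_\pm\theta_s^\pm|\tau_s^\pm-\tau'|\le1-|\tau-\tau'|.$$
The case $\pi_{s'}=0$ is symmetric. In the remaining case, $s\rightsquigarrow s'$ and $s'\rightsquigarrow s$. This forces $s=s'$, because there is no closed walk of length at most $2L$. Then
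$$[\pi,\nu]\le m_s+\sum_{i,j\in\{-,+\}}\theta_s^i\theta_s^j\big(1-|\tau_s^i-\tau_s^j|\big)\le1,$$
since $\sum_j\theta_s^j|\tau_s^i-\tau_s^j|\ge|\tau_s^i-\tau_s|$. This proves (9).

As $q\ge2$, we obtain $\sum_rm_r\pi_r^q\le[\pi,\pi]\le1$ for $\pi\in\Pi_L(s)$. For $n\ge L$, cut the recursion (8) after $L$ rounds. This writes each element of $\Pi_n(s)$ as an element of $\Pi_L(s)$ plus a nonnegative vector of $\ell_1$ norm at most $\beta^L/(1-\beta)\le\xi$. Hence the slopes of $V_s^n$ have $\ell_q$ norm at most $1+\xi$. Their coordinate at a state $s'$ is at most $\xi$ unless $s\rightsquigarrow s'$. Letting $n\to\infty$ gives both assertions. □

On the $\ell_p$ space $E=\mathbb R\oplus_p\ell_p(S)$, consider the $3$-Lipschitz convex functions
$$F_s(t,u)=\tau_st-\tfrac12\tau_s^2+V_s(u).$$
The choice of $\tau$ in the next proof is a discrete form of the fixed point arguments used to extend monotone sets [8].

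**Lemma 11** *For each $z\in B_E$ there are $y\in E$ and $s\in S$ such that $\|y-z\|\le\varepsilon$ and*
$$F_r(y)+\Psi(\tau_r-\tau_s)\le F_s(y)+8\xi\qquad\text{for all }r\in S.\tag{10}$$

**Proof** Write $z=(t,u)$. For $\sigma\in\Lambda$, let $r(\sigma)$ maximize $F_r(z)+\Psi(\tau_r-\sigma)$ over $r\in S$. Let $\tau$ be the largest $\sigma\in\Lambda$ with $\tau_{r(\sigma)}\ge\sigma$. Put $r_+=r(\tau)$. Put $r_-=r(\tau+1/N)$ if $\tau<1$, and $r_-=r_+$ if $\tau=1$. Then $\tau_{r_-}\le\tau\le\tau_{r_+}$.

Define
$$\chi(\sigma)=R(\sigma-\tau)+(t-\tau)(\sigma-\tau),\qquad W_r(v)=V_r(v)+\chi(\tau_r).$$
Expanding the square gives
$$F_r(t,v)+\Psi(\tau_r-\tau)=W_r(v)+\tau t-\tfrac12\tau^2.\tag{11}$$
Let $M=\max_rW_r(u)$. Then $W_{r_+}(u)=M$. Since $\Psi$ is $2$-Lipschitz and $1/N\le\xi$, we have $W_{r_-}(u)\ge M-4\xi$. The trivial states show that $\chi\le M$ on $\Lambda$.

At most $\xi^{-4}$ states $r$ satisfy $|u_r|>\xi^2$. Choose a vertex $\alpha$ that dominates their vertices and those of $r_-$ and $r_+$. Let $s$ be the state with vertex $\alpha$ and numbers $\tau_{r_-},\tau,\tau_{r_+}$. Then $r_\pm\in S_s^\pm$. Because there is no short closed walk,
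$$r\rightsquigarrow s\quad\Longrightarrow\quad|u_r|\le\xi^2.\tag{12}$$
Put $v=u+\varepsilon e_s$ and $M'=\max_rW_r(v)$. By monotonicity, $M'\ge M$.

We first bound $W_s(v)$ from below. We have $\chi(\tau)=0$ and $\sum_\pm\theta_s^\pm\chi(\tau_s^\pm)=\rho_s$. Lemma 10 gives $V_r(u)\le2$ for all $r$. So (6), (7), (12) and monotonicity yield
$$W_s(v)\ge\rho_s-\xi^2+\beta\sum_\pm\theta_s^\pm V_{r_\pm}(u)\ge\sum_\pm\theta_s^\pm W_{r_\pm}(u)-3\xi\ge M-7\xi.\tag{13}$$

Now suppose that $M'=W_r(v)$ for some $r\ne s$. We show that $M'\le M+\xi$. If $r\not\rightsquigarrow s$, this follows from Lemma 10. If $r\rightsquigarrow s$, then $v_r=u_r\le\xi^2$ by (12). The subadditivity of $R$ gives
$$\chi(\tau_r)\le\rho_r+\sum_\pm\theta_r^\pm\chi(\tau_r^\pm).$$
Add this inequality to (7), written for $V_r(v)$. Since $\chi\le M\le M'$ on $\Lambda$, we obtain
$$M'\le\xi^2+\beta M'+(1-\beta)M,$$
that is, $M'\le M+\xi$.

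By (13), $M'\le W_s(v)+8\xi$ in all cases. In view of (11), this is (10) for $y=(t,v)$. □

**Proof of Proposition 9** Apply Lemma 11 to the points of $(1-\varepsilon)B_E$. It shows that the points $y\in B_E$ satisfying (10) for some $s=s(y)$ form a $2\varepsilon$-dense set. Let $A$ be a maximal $\varepsilon$-separated subset of this set. Then $A$ is $3\varepsilon$-dense in $B_E$.

Put $k=\frac12\|\cdot\|^2$. The inequality $k(x+w)+k(x-w)\ge2k(x)+(p-1)\|w\|^2$ (see [2]) implies
$$k(y')\ge k(y)+\langle k'(y),y'-y\rangle+\tfrac{p-1}4\|y'-y\|^2 .$$
For distinct $y,y'\in A$, the last term is at least $8\xi$. Let $\ell_y$ be the sum of supporting affine functions of $F_{s(y)}$ and $k$ at $y$. Using (10) at $y'$, we get
$$\ell_y(y')\le F_{s(y)}(y')+k(y')-8\xi\le\ell_{y'}(y')-\delta|\tau_{s(y)}-\tau_{s(y')}|.$$
Thus (5) holds for the $1$-Lipschitz functions $\ell_y/4$ and $\lambda(y)=\delta\tau_{s(y)}/4$.

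For $t\in\{0,\frac14\}$, take $y\in A$ within $3\varepsilon$ of $(t,0)$. Then $y\in\frac13B_E$. Let $s=s(y)$, and let $r$ be a trivial state of level $t$. By (10),
$$\tfrac12(\tau_s-t)^2\le F_r(t,0)-F_s(t,0)\le18\varepsilon+8\xi\le19\varepsilon .$$
Hence $|\tau_s-t|\le1/16$. The two corresponding values of $\lambda$ differ by at least $\delta/32$. □

### 3.3 Spaces of trivial type

By Proposition 2(c) and Lemma 5, the next result completes the proof of (A2) and its dual form.

**Proposition 12** *For $0<\varepsilon\le1/128$, some finite-dimensional $\ell_\infty$ space carries a $(2\varepsilon,\delta/256)$-scheme with $\delta=\sqrt{\varepsilon/8}$.*

**Proof** Put $\mu=\varepsilon/4$, $n=\lceil3/\mu\rceil$ and $\eta=2^{-n}\mu/4$. Take a graph from Proposition 3 with $k=2$ and $l\ge n/\eta^2$. A *variable* is a pair $(\alpha,c)$, where $\alpha$ is a vertex and $c\in\{0,1\}$. Let $\Omega$ be the cube of all assignments of signs to the variables, and let $E=\ell_\infty(\Omega)$.

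A subcube $C$ is obtained by fixing the signs on a set $I(C)$ of variables. For $z\in E$, let $\operatorname{val}_z(C)$ be the mean of $z$ on $C$ minus $\mu|I(C)|$. Say that $C$ has *colour* $c$ if $I(C)$ contains a variable $(\alpha,c)$ such that $\alpha\to\alpha'$ for every other $(\alpha',c')\in I(C)$. No subcube has both colours. Let $H_c(z)$ be the maximum of $\operatorname{val}_z$ over the subcubes of colour $c$. These functions are convex and $1$-Lipschitz. We check the hypothesis of Lemma 6.

Fix $z\in B_E$ and $c$. Call a variable *heavy* if it belongs to a set $I$ with $|I|\le n$ whose Walsh coefficient satisfies $|\hat z(I)|>\eta$. By Parseval's identity there are at most $n/\eta^2$ heavy variables. Suppose that $|I(C)|\le n$ and that exactly $j$ variables of $I(C)$ are not heavy. Let $C^\circ$ be obtained by freeing them. The mean of $z$ changes by at most $2^n\eta$, so
$$|\operatorname{val}_z(C)-\operatorname{val}_z(C^\circ)+j\mu|\le\mu/4.\tag{14}$$

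Let $C_0$ maximize $\operatorname{val}_z$ over all subcubes, with value $M\ge-1$. Then $|I(C_0)|\le2/\mu\le n-1$. By (14), all variables of $I(C_0)$ are heavy. Choose $\alpha$ dominating the vertices of all heavy variables. The graph has no loops, so $(\alpha,c)$ is not heavy. Fix its sign inside $C_0$ to obtain a subcube $C_1$ of colour $c$. Put $y=z+4\mu\mathbf 1_{C_1}$. By (14),
$$H_c(y)\ge\operatorname{val}_y(C_1)\ge M+11\mu/4 .$$

Let $C$ have colour $1-c$. There are three cases.

- If $|I(C)|>n$, then $\operatorname{val}_y(C)\le4\mu-2\le M+2\mu$.
- If $C\not\subset C_1$, then $C_1$ occupies at most half of $C$, so $\operatorname{val}_y(C)\le M+2\mu$.
- Otherwise $I(C)$ contains $(\alpha,c)$. It also contains a second variable that is not heavy, because $C$ does not have colour $c$. By (14), $\operatorname{val}_y(C)\le M+9\mu/4$.

Hence $H_c(y)-H_{1-c}(y)\ge\mu/2=\delta^2$, while $\|y-z\|=\varepsilon$. □

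### 3.4 Spaces that are not superreflexive

We construct a difference of convex functions that oscillates on every small ball centred in $B_E$. Differences of convex functions were used to characterize superreflexivity, in another way, by Cepedello Boiso [4].

**Proof of (A3)** Let $Z=X^*$ for the estimate of $\omega_X$, and $Z=X$ for that of $\omega_X^*$. Fix a large integer $m$ and apply Proposition 2(d) with $N=2^{2^m}$. Let $E$ be the dual of the span of $v_1,\dots,v_N$, so that $E^*$ is a subspace of $Z$. For each interval $I\subset\{1,\dots,N\}$, the restrictions of the $f_j$ provide $e_I\in4B_E$ with $\langle v_i,e_I\rangle=\mathbf 1_I(i)$ for all $i$. Put
$$\mu=2^{2-m},\qquad\eta=2m\mu,\qquad\zeta=4(m+1)\eta .$$

For $0\le k<2^m$, divide $\{1,\dots,N\}$ into the $2^k$ dyadic intervals of generation $k$. Let $b_k(x)$ be the largest mean of $i\mapsto\langle v_i,x\rangle$ on one of these intervals, minus $k\mu$. Then $b_{k+1}\ge b_k-\mu$. Let $F=\max_kb_k$. For $1\le d\le m$, let $F_d$ be the maximum of $b_k$ over the $k$ whose $d$-th binary digit is $0$. Set
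$$G=\frac1m\sum_{d=1}^m\max\{F_d+\eta,F\},\qquad\varphi=G-F.$$
The functions $F$ and $G$ are convex and $1$-Lipschitz, and $0\le\varphi\le\eta$.

*Claim. For each $z\in B_E$ there are $x,x'$ within $8\zeta$ of $z$ such that $\varphi(x')-\varphi(x)\ge\mu$.*

Write $b_k$ for $b_k(z)$. Call $k$ a *record* if $b_k\ge b_l$ for all $l\ge k$. Consecutive records $k<j$ satisfy $b_k-\mu\le b_j\le b_k$.

For $r\ge1$, let $K_r$ be the smallest dyadic block of $\{0,\dots,2^m-1\}$ containing all records $k$ with $b_k\ge F(z)-r\eta$. The last index does not maximize $b_k$, since $b_{2^m-1}<-1\le b_0$. So $K_1$ contains at least two records. The blocks $K_r$ increase and have at most $m$ possible sizes. Hence $K_r=K_{r+1}$ for some $r\le m$.

Let $k$ be the last record in the left half of $K_r$, and let $j$ be the next record. By the minimality of $K_r$, these exist, $j$ lies in the right half, and
$$b_k\ge b_j\ge F(z)-r\eta .$$
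Let $d$ index the binary digit that is $0$ on the left half and $1$ on the right half. If $l\ge j$ has $d$-th digit $0$, then $l$ lies beyond $K_{r+1}$. Comparing with the first record not smaller than $l$, we get
$$b_l<F(z)-(r+1)\eta\le b_j-\eta.\tag{15}$$

Let $I$ and $I'$ be intervals of generations $k$ and $j$ that realize $b_k$ and $b_j$. Put $x=z+\zeta e_{I'}$. Put $x'=z+\zeta e_I$ if $I'\subset I$, and $x'=z+\zeta(e_I+e_{I'})$ otherwise. Both points are within $8\zeta$ of $z$, and $b_l(x')\ge b_l(x)$ for all $l$.

The set $I\cup I'$ fills at most three quarters of any interval of generation $l<k$. The set $I'$ fills at most half of any interval of generation $l<j$. Thus $b_l(x')$ for $l<k$, and $b_l(x)$ for $l<j$, are at most
$$F(z)+3\zeta/4\le b_j+\zeta-\eta .$$
Using (15) and the fact that $k$ and $j$ are records, we obtain
$$F_d(x')=F(x')=b_k+\zeta,\qquad F(x)=b_j+\zeta,\qquad F_d(x)\le F(x)-\eta .$$
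Therefore $G(x')-G(x)\ge\eta/m=2\mu$, while $F(x')-F(x)\le\mu$. The claim follows.

For $c\in\{0,1\}$, let $\Sigma_c$ be the set of numbers $n\mu/2\in[0,\eta]$ with $n$ an integer and $n\equiv c\pmod 2$. Define
$$H_c=\max_{\sigma\in\Sigma_c}\Big\{\Big(1-\frac\sigma\eta\Big)F+\frac\sigma\eta G-\frac{\sigma^2}{2\eta}\Big\}=F+\frac{\varphi^2-\operatorname{dist}(\varphi,\Sigma_c)^2}{2\eta}.$$
These functions are convex and $1$-Lipschitz. By the claim, $\varphi$ takes a value in $\Sigma_c$ somewhere on the segment $[x,x']$. At such a point,
$$H_c-H_{1-c}\ge\frac{\mu^2}{8\eta}=\frac{\mu}{16m}.$$
So, for large $m$, Lemma 6 applies with
$$\varepsilon_m=8\zeta=256\,m(m+1)2^{-m},\qquad\delta_m=\big(2^{-m}/(4m)\big)^{1/2}.$$
By Lemma 5, the modulus at $24\varepsilon_m$ is at least $\delta_m/512$. This is at least an absolute multiple of $\sqrt{\varepsilon_m}\,(\log(1/\varepsilon_m))^{-3/2}$. Since $\varepsilon_m\to0$, $\varepsilon_{m+1}\ge\varepsilon_m/2$ and the moduli are nondecreasing, (A3) follows. This completes the proof of Theorem 7. □

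**Remark 13** Theorem 7 determines the order of $\omega_X$ for every infinite-dimensional space that is $p_X$-smoothable. This includes all spaces with $p_X=1$. Two questions remain open here. We do not know the exponent for a superreflexive space whose powers of smoothness have supremum smaller than $p_X$. Nor do we know whether the logarithm in (A3) can be removed when $p_X>1$.

### 3.5 Application: strongly exposed points and convexification

Let $f$ be epi-pointed and $g=\overline{\operatorname{co}}f$. Then $f^*$ is Lipschitz near some closed ball $B$. If $X$ has the Radon–Nikodym property, the slopes that strongly expose $g$ are dense in $B$, and the corresponding pairs belong to $\operatorname{Gr}\partial f$ [3, Proposition 15 and Lemma 19]. The next result describes what is lost by keeping only an $\varepsilon$-dense set of these slopes.

**Corollary 14** *Let $f$ be proper and lower semicontinuous on a Banach space $X$, and let $g=\overline{\operatorname{co}}f$. Suppose that $f^*$ is finite and $K$-Lipschitz on an open set containing a closed ball $B$ of radius $r$, where $K,r>0$. Let $\operatorname{Gr}T\subset\operatorname{Gr}\partial f$, let $\operatorname{Im}T$ be an $\varepsilon$-dense subset of $B$, and let $x_0\in\operatorname{dom}T$. Then*
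$$0\le g(x)-f(x_0)-h(x)\le Kr\,\omega_X^*(\varepsilon/r)+2K\varepsilon$$
*whenever $\partial g(x)\cap B\ne\emptyset$. Conversely, the lower bounds of Theorem 7 for $\omega_X^*$ are realized in this setting, with $K=r=1$ and $T(x)\subset\operatorname{Exp}(g,x)$ for all $x\in\operatorname{dom}T$.*

**Proof** On $\operatorname{dom}\partial f$ we have $f=g$ and $\partial f=\partial g$. If $x^*\in\partial g(x)\cap B$, then $x\in\partial f^*(x^*)$, so $\|x\|\le K$. Subtract from $g$ the linear functional given by the centre of $B$, and rescale. The resulting pair is normalized, so the error on $\operatorname{dom}T$ is at most $Kr\,\omega_X^*(\varepsilon/r)$.

Given $(x,x^*)$ as above, choose $(y,y^*)\in\operatorname{Gr}T$ with $\|y^*-x^*\|\le\varepsilon$. A final link from $(y,y^*)$ to $(x,x^*)$ adds at most $\langle x^*-y^*,x-y\rangle\le2K\varepsilon$. The converse follows from Lemma 5(ii), through which all the lower bounds for $\omega_X^*$ were obtained. □

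For example, the worst error has order $\varepsilon^{2/3}$ in $\ell_2$ and $\varepsilon^{1/2}$ in $\ell_1$, although both spaces have the Radon–Nikodym property.

### 3.6 Application: dimension-free uniqueness of transport potentials

Let $\gamma$ be an optimal plan, for the quadratic cost, between two probability measures on the Euclidean unit ball of $\mathbb R^d$. Let $\rho$ be its first marginal. A *Brenier potential* of $\gamma$ is a proper lower semicontinuous convex function $g$ with $\operatorname{spt}\gamma\subset\operatorname{Gr}\partial g$.

**Corollary 15** *There are absolute constants $c,C,\varepsilon_0>0$ with the following properties for $0<\varepsilon<\varepsilon_0$. If $\operatorname{spt}\rho$ is $\varepsilon$-dense in the unit ball, then the difference of two Brenier potentials of $\gamma$ has oscillation at most $C\varepsilon^{2/3}$ on $\operatorname{spt}\rho$. For some $d=d(\varepsilon)$, some such finitely supported plan has two potentials for which this oscillation is at least $c\,\varepsilon^{2/3}$.*

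**Proof** Let $\operatorname{Gr}T=\operatorname{spt}\gamma$. By compactness, $\operatorname{dom}T=\operatorname{spt}\rho$. The function $h$ depends only on $T$ and $x_0$. By (A1), every potential $g$ satisfies $0\le g-g(x_0)-h\le C\varepsilon^{2/3}$ on $\operatorname{dom}T$. This proves the upper bound.

For the lower bound, take $p=2$ in Proposition 9. Apply the proof of Lemma 5(i) with $X=E$ and $j=\mathrm{Id}$. After changing $\varepsilon$ by an absolute factor, we get a normalized pair $(g,T)$ with finite graph, $\varepsilon$-dense domain and error at least $c\,\varepsilon^{2/3}$. The uniform measure on $\operatorname{Gr}T$ is an optimal plan, since its support is cyclically monotone. Both $g$ and $h$ are Brenier potentials of this plan, because $\operatorname{Gr}T\subset\operatorname{Gr}\partial h$ [14]. Since $h(x_0)=0$, the oscillation of $g-h$ on $\operatorname{dom}T$ is at least $c\,\varepsilon^{2/3}$ for a suitable $x_0$. □
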